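\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assump}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\KL}{\mathrm{K}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Zn}{\mathcal{Z}_n}
\DeclareMathOperator{\eig}{eig}
\DeclareMathOperator{\dist}{dist}

\title{A short proof of posterior contraction for multidimensional compound Poisson processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gugushvili, van der Meulen and Spreij obtained an adaptive posterior contraction rate for a discretely observed multidimensional compound Poisson process whose jump density has a Dirichlet mixture of normals prior. We derive their theorem in about a page from just one of the results they quote, a prior mass bound for the jump density. We also give a short proof of that bound, which makes the argument self-contained. The bound requires a lower estimate on the base measure of the Dirichlet process, which its published proof uses but does not list as a hypothesis. An example shows that the contraction theorem is false without some condition of this kind.
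\end{abstract}

\section{Introduction}

A compound Poisson process in $\RR^d$ jumps at the times of a Poisson process of intensity $\lambda$, by independent amounts $Y_1,Y_2,\ldots$ with a common density $r$. Suppose that such a process, with parameters $(\lambda_0,r_0)$, is recorded at $n$ equally spaced times, the spacing being fixed. Inference on $(\lambda_0,r_0)$ from these data is known as decompounding; see \cite{BG,EGS} for frequentist methods in dimension one.

Gugushvili, van der Meulen and Spreij \cite[Theorem 2]{GMS} found the contraction rate of the posterior when $r_0$ is H\"older regular and the prior on $r$ is a Dirichlet mixture of normal densities. Their proof verifies the conditions of a general contraction theorem from \cite{GV01}. It uses the likelihood of a continuously observed path to bound three divergences between compound Poisson laws: the Hellinger distance, the Kullback--Leibler divergence, and the second moment of the log-likelihood ratio. It then imports a sieve theorem and a prior mass theorem from Shen, Tokdar and Ghosal \cite{STG}. Later work treats high-frequency data \cite{GMS18}, discrete jumps \cite{GMM}, and approximate Bayesian computation \cite{Ng}. We know of no other proof of the theorem itself.

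In this note we show that the prior mass bound is the only one of these ingredients that is needed. There are two reasons. First, the logarithmic exponent in the theorem satisfies a strict inequality. This leaves room to control the denominator of the posterior by Markov's inequality, applied to the unobserved jumps at a single parameter value, so no second moment has to be computed. Second, rounding the first few stick-breaking coordinates to precision $n^{-C}$ costs the same order of entropy for every $C$. We can therefore use cells far smaller than the contraction rate, on which a crude coupling suffices. We then prove the prior mass bound directly, using the same coordinates and the same Lipschitz estimate.

Several of the devices are borrowed. The square-root argument that replaces tests is due to Walker \cite{W}; see also \cite{WLP}. Truncation of the stick-breaking series comes from \cite{STG}, and passing to the unobserved jumps from \cite{GMS}. Our change of measure is an instance of Kleijn's remote contiguity \cite{Kl}, and first-moment bounds on the denominator are also found in \cite{GV17}. The proof of the prior mass bound follows the general plan of \cite{STG}. It uses the corrected mixing density of \cite{JZ,KRV,STG} and the moment matching of \cite{GV01,GV07}.

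Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:main} states the theorem and explains the condition on the base measure. Section~\ref{sec:proof} proves the theorem and takes the place of Sections 4 and 5 of \cite{GMS}. Section~\ref{sec:lemma} proves the prior mass bound, which \cite{GMS} quotes. The Appendix contains the counterexample.

\section{Preliminaries}\label{sec:prelim}

After a rescaling of time, the spacing equals one. The observed increments $\Zn=(Z_1,\ldots,Z_n)$ are then
\[
Z_i=\sum_{j=1}^{T_i}Y_{ij},
\]
where the $T_i$ are Poisson with mean $\lambda$, the $Y_{ij}$ have density $r$, and all these variables are independent. A subscript $0$ refers to the true parameter. The letters $c,C$ denote positive constants that do not depend on $n$ and may change at each occurrence. Throughout, $n$ is sufficiently large.

\subsection{Likelihood}

The law $\QQ_{\lambda,r}$ of $Z_1$ has a density $q_{\lambda,r}$ with respect to the sum of Lebesgue measure and a unit mass at the origin. The likelihood is $q^n_{\lambda,r}(\Zn)=\prod_{i=1}^n q_{\lambda,r}(Z_i)$.

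\subsection{Prior}

Let $\phi_\Sigma$ be the $N(0,\Sigma)$ density. Under the prior $\Pi$, the jump density is $r=\phi_\Sigma*F$, and $\lambda$, $\Sigma$, $F$ are independent. The matrix $\Sigma$ has law $G$, and $F$ is a Dirichlet process with finite base measure $\alpha$. Put $|\alpha|=\alpha(\RR^d)$ and $\overline\alpha=\alpha/|\alpha|$. By the stick-breaking representation \cite{Se}, we may take
\[
F=\sum_{j\ge1}p_j\delta_{\xi_j},\qquad p_j=V_j\prod_{i<j}(1-V_i),
\]
with all $V_j\sim\mathrm{Beta}(1,|\alpha|)$ and $\xi_j\sim\overline\alpha$ independent. We use $\theta=(\lambda,\Sigma,(V_j),(\xi_j))$ as the parameter and write $q_\theta$, $\QQ_\theta$ accordingly.

\subsection{Posterior}

For a measurable set $B$ of parameters,
\[
\Pi(B\mid\Zn)=\frac{m_B(\Zn)}{m(\Zn)},\qquad\text{where}\quad
m_B=\int_B q_\theta^n\,\dd\Pi(\theta),\quad m=\int q_\theta^n\,\dd\Pi(\theta).
\]

\subsection{Distances}

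For nonnegative integrable functions, let $h(f,g)=\|\sqrt f-\sqrt g\|_2$, so that $h^2(f,g)\le\|f-g\|_1$. For probability densities, $\int\sqrt{fg}=1-h^2(f,g)/2$, and we set $\KL(f,g)=\int f\log(f/g)$.

We need two standard Lipschitz estimates. The first, which also appears in \cite{Ng}, is
\begin{equation}\label{eq:couple}
\|q_{\lambda,r}-q_{\lambda',r'}\|_1\le 2|\lambda-\lambda'|+\lambda\|r-r'\|_1 .
\end{equation}
To see it, couple the Poisson counts so that they differ with probability at most $|\lambda-\lambda'|$. Independently, couple each pair of jumps so that they differ with probability $\|r-r'\|_1/2$, and apply the union bound.

The second states that if $\Sigma,\Sigma'\ge\sigma^2I$ and $F'=\sum_jp_j'\delta_{\xi_j'}$ is another probability measure, then for every $H$,
\begin{equation}\label{eq:lip}
\|\phi_\Sigma*F-\phi_{\Sigma'}*F'\|_1\le C\Big(\frac{\|\Sigma-\Sigma'\|}{\sigma^2}+\max_{j\le H}\frac{\|\xi_j-\xi'_j\|}{\sigma}+\sum_{j\le H}|p_j-p_j'|+\sum_{j>H}p_j'\Big).
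\end{equation}
Indeed, the derivatives of $\phi_\Sigma(x-\xi)$ in $\xi$ and in $\Sigma$ are multiples of its first and second derivatives in $x$, whose $L^1$ norms are at most $C/\sigma$ and $C/\sigma^2$. Integrating along a segment compares single components, and the triangle inequality gives \eqref{eq:lip}.

\subsection{Class of locally $\beta$-H\"older functions}

Let $\lfloor\beta\rfloor$ be the greatest integer strictly below $\beta>0$, and write $|k|=k_1+\cdots+k_d$ for a multi-index $k$. Given $\tau_0\ge0$ and a measurable function $L\ge0$, the class $\mathcal C^{\beta,L,\tau_0}$ consists of the functions $f$ that have partial derivatives up to order $\lfloor\beta\rfloor$ and satisfy
\[
|D^kf(x+y)-D^kf(x)|\le L(x)e^{\tau_0\|y\|^2}\|y\|^{\beta-\lfloor\beta\rfloor},\qquad |k|=\lfloor\beta\rfloor,\quad x,y\in\RR^d.
\]

\section{Main result}\label{sec:main}

We are concerned with the posterior mass of
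\[
A(\eps,M)=\{\theta: h(q_0,q_\theta)>M\eps\}.
\]
The following two assumptions are those of \cite{GMS}.

\begin{assump}\label{ass:truth}
\leavevmode
\begin{enumerate}
\item[(i)] $\lambda_0\in[\underline\lambda,\overline\lambda]\subset(0,\infty)$.
\item[(ii)] $r_0\in\mathcal C^{\beta,L,\tau_0}$, and $r_0(x)\le Ce^{-b\|x\|^\tau}$ for all $x$ and some $b,\tau>0$. The functions $(L/r_0)^{1/\beta}$ and $(|D^kr_0|/r_0)^{1/|k|}$, $1\le|k|\le\lfloor\beta\rfloor$, have finite moments of some order greater than $2\beta$ under the density $r_0$.
\end{enumerate}
\end{assump}

\begin{assump}\label{ass:prior}
For some positive constants $a_i,b_i,C_i,\kappa$, the following hold.
\begin{enumerate}
\item[(i)] The prior of $\lambda$ is supported on $[\underline\lambda,\overline\lambda]$, where it has a density bounded away from zero and infinity.
\item[(ii)] $\overline\alpha$ has a strictly positive density $\rho$, and $1-\overline\alpha([-x,x]^d)\le b_1e^{-C_1x^{a_1}}$ for large $x$.
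\item[(iii)] Let $\eig_1\le\cdots\le\eig_d$ be the eigenvalues of $\Sigma^{-1}$. Then $G(\eig_d\ge x)\le b_2e^{-C_2x^{a_2}}$ for large $x$, and $G(\eig_1<x)\le b_3x^{a_3}$ for small $x>0$. For $0<x_1\le\cdots\le x_d$ and $y\in(0,1)$,
\[
G\big(x_j<\eig_j<x_j(1+y),\ j\le d\big)\ge b_4x_1^{a_4}y^{a_5}\exp(-C_3x_d^{\kappa/2}).
\]
\end{enumerate}
\end{assump}

Set
\[
d^*=\max(d,\kappa),\quad \gamma=\frac{\beta}{2\beta+d^*},\quad
\ell_0=\frac{d^*(1+1/\tau+1/\beta)+1}{2+d^*/\beta},\quad s_n=n^{1-2\gamma}(\log n)^{2\ell_0}.
\]
The prior mass bound mentioned in the Introduction is
\begin{equation}\label{eq:mass}
\Pi\big(\KL(r_0,r)\le Cs_n/n\big)\ge e^{-Cs_n}.
\end{equation}
It concerns the jump density alone. Theorem 4 of \cite{STG} asserts it, in a stronger form, under Assumptions \ref{ass:truth} and \ref{ass:prior}, and \cite{GMS} quotes it from there.

\begin{thm}\label{thm:main}
Let Assumptions \ref{ass:truth} and \ref{ass:prior} and the bound \eqref{eq:mass} hold; the bound is automatic if
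\begin{equation}\label{eq:base}
\int r_0\,\rho^{-\eta}<\infty\quad\text{for some }\eta>0.
\end{equation}
Then, for all $\ell>\ell_0$ and $M>0$,
\[
\Pi\big(A(n^{-\gamma}(\log n)^\ell,M)\mid\Zn\big)\to0\quad\text{in $\QQ_0^n$-probability.}
\]
\end{thm}

If \eqref{eq:mass} is quoted as in \cite{GMS}, this is Theorem 2 of that paper, with the same assumptions and exponents. We display \eqref{eq:mass} as a hypothesis because the quotation needs a correction. The proof in \cite{STG} takes the $\alpha$-mass of certain small sets, spread over a growing ball, to be at least a power of $1/n$. Positivity of $\rho$ does not ensure this. The Appendix shows that under Assumptions \ref{ass:truth} and \ref{ass:prior} alone, both \eqref{eq:mass} and the conclusion of the theorem can fail. Theorem~\ref{thm:main} covers every case in which the bound quoted in \cite{GMS} is true, and \eqref{eq:base} is an explicit sufficient condition.

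\begin{remark}\label{rem:base}
Condition \eqref{eq:base} holds if $\rho(x)\ge ce^{-C\|x\|^\tau}$, and also if $\rho$ is continuous and $r_0$ has compact support. In particular, it holds for Gaussian $\overline\alpha$ when $\tau\ge2$. For Gaussian $\overline\alpha$ and $\tau<2$, see Remark~\ref{rem:gauss}.
\end{remark}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

Condition \eqref{eq:base} enters only through the next lemma, which is proved in Section~\ref{sec:lemma}.

\begin{lemma}\label{lem:mass}
Assumptions \ref{ass:truth} and \ref{ass:prior} and condition \eqref{eq:base} imply \eqref{eq:mass}.
\end{lemma}

Write $\eps_n=n^{-\gamma}(\log n)^\ell$, $A=A(\eps_n,M)$ and $t=n^{1-2\gamma}(\log n)^{\ell_0+\ell}$. Then $s_n=o(t)$ and $t=o(n\eps_n^2)$. We verify two facts below. The first is that
\begin{equation}\label{eq:denom}
\QQ_0^n(E)\to0,\qquad\text{where } E=\{m<e^{-t}q_0^n\}.
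\end{equation}
The second is that the parameter space has a measurable partition $\Theta_0,\ldots,\Theta_J$ with
\begin{equation}\label{eq:cells}
\Pi(\Theta_0)\le Ce^{-2t},\qquad J\le e^{Ct},\qquad
\|q_\theta-q_{\theta'}\|_1\le C/n\quad(\theta,\theta'\in\Theta_j,\ j\ge1).
\end{equation}

Granting these, let $A_j=A\cap\Theta_j$ for $j\ge1$. Any mixture $\bar q$ of the densities $q_\theta$, $\theta\in A_j$, is within $L^1$ distance $C/n$ of each of them. Hence $h(q_0,\bar q)\ge M\eps_n/2$, that is, $\int\sqrt{q_0\bar q}\le1-M^2\eps_n^2/8$. If $\Pi(A_j)>0$, then under the density $m_{A_j}/\Pi(A_j)$ the conditional density of each observation given the preceding ones is such a mixture. Integrating out the observations from last to first gives
\[
\int\sqrt{q_0^n\,m_{A_j}}\le e^{-M^2n\eps_n^2/8}.
\]
Now $m_{A_j}/m\le\sqrt{m_{A_j}/m}$, and $q_0^n/m\le e^t$ outside $E$. Therefore
\begin{align*}
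\EE_0\,\Pi(A\mid\Zn)&\le\QQ_0^n(E)+e^t\,\Pi(\Theta_0)+e^{t/2}\sum_{j=1}^J\int\sqrt{q_0^n\,m_{A_j}}\\
&\le\QQ_0^n(E)+Ce^{-t}+e^{Ct-M^2n\eps_n^2/8}\to0,
\end{align*}
which proves the theorem.

\subsection{Verification of \eqref{eq:denom}}\label{sec:denom}

The set $B=\{|\lambda-\lambda_0|\le1/n,\ \KL(r_0,r)\le Cs_n/n\}$ has prior mass at least $e^{-Cs_n}$, by \eqref{eq:mass} and Assumption~\ref{ass:prior}(i). Since $\int\QQ_\theta^n(E)\,\dd\Pi(\theta)=\int_Em\le e^{-t}$, some $\theta\in B$ satisfies $\QQ_\theta^n(E)\le e^{Cs_n-t}$. Fix this $\theta$.

The log-likelihood ratio of the truth against $\theta$, based on all counts and jumps, is
\[
W=n(\lambda-\lambda_0)+\sum_{i=1}^n\sum_{j=1}^{T_i}\log\frac{\lambda_0r_0(Y_{ij})}{\lambda r(Y_{ij})}.
\]
It satisfies $\EE_0W=n\{\lambda-\lambda_0+\lambda_0\log(\lambda_0/\lambda)+\lambda_0\KL(r_0,r)\}\le Cs_n$. As $W^+\le W+e^{-W}$ and $\EE_0e^{-W}\le1$, we also have $\EE_0W^+\le Cs_n$. The event $\{\Zn\in E\}$ is determined by the counts and jumps. A change of measure on $\{W\le t/2\}$ and Markov's inequality therefore yield
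\[
\QQ_0^n(E)\le\PP_0(W>t/2)+e^{t/2}\,\QQ_\theta^n(E)\le Cs_n/t+e^{Cs_n-t/2}\to0.
\]

\subsection{Verification of \eqref{eq:cells}}

Let $k=t/\log n$ and $H=\lceil4k/(1-2\gamma)\rceil$. Let $\Theta_0$ be the set on which at least one of the conditions
\[
\sum_{j>H}p_j\le\frac1n,\qquad \max_{j\le H}\|\xi_j\|_\infty\le n^{1/a_1},\qquad n^{-1/a_2}I\le\Sigma\le e^{2t/a_3}I
\]
fails. By Assumption~\ref{ass:prior}, the last two fail with probability at most $CHe^{-cn}+Ce^{-2t}\le Ce^{-2t}$. The variable $\sum_{j>H}p_j=\prod_{j\le H}(1-V_j)$ has $k$th moment $(|\alpha|/(|\alpha|+k))^H$, and $\log k\sim(1-2\gamma)\log n$. So the first condition fails with probability at most $n^k(|\alpha|/k)^H=e^{-(3+o(1))t}$.

Partition the complement of $\Theta_0$ by a grid of mesh $n^{-2-1/a_2}$ in the variables $\lambda$, $\Sigma$ and $(p_j,\xi_j)_{j\le H}$. There are at most $n^{CH}e^{Ct}\le e^{Ct}$ cells. On each of them, \eqref{eq:lip} and \eqref{eq:couple} give $\|q_\theta-q_{\theta'}\|_1\le C/n$. \qed

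\section{Proof of Lemma \ref{lem:mass}}\label{sec:lemma}

We approximate $r_0$ by a finite normal mixture and then require the first stick-breaking coordinates to be close to those of this mixture. Define $\sigma$ by $\sigma^\beta=n^{-\gamma}(\log n)^{\ell_0-1}$, and put $\psi=\phi_{\sigma^2I}$ and $\delta=\sigma/n$. Then $\sigma\to0$, $\sigma^{2\beta}\ge1/n$, and
\begin{equation}\label{eq:balance}
s_n=n\sigma^{2\beta}(\log n)^2=\sigma^{-d^*}(\log n)^{d^*+d^*/\tau+1}.
\end{equation}

\medskip\noindent\emph{Step 1: where the atoms may lie.}
Tile $\RR^d$ by half-open \emph{large} cubes of side $\sigma$, and cut each into \emph{small} cubes of side $\delta$. For a constant $a$, consider the small cubes that meet the ball $\|x\|\le(a\log n)^{1/\tau}$; there are at most $\delta^{-d-1}$ of them. Let $S$ be the union of those with $\overline\alpha$-mass at least $n^{-a}$. Split $S^c$ into the part outside the ball, the part where $\rho<n^{-a/2}$, and the rest, on which $r_0\le Cn^{a/2}\rho$. The tail bound on $r_0$ and \eqref{eq:base} give
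\begin{equation}\label{eq:S}
\int_{S^c}r_0\le C\big(n^{-ab/2}+n^{-a\eta/2}+\delta^{-d-1}n^{-a/2}\big)\le\delta^4,
\end{equation}
once $a$ is fixed large enough.

\medskip\noindent\emph{Step 2: a continuous mixture.}
With $\nabla^2$ denoting the Laplacian, let
\[
g=\sum_{0\le 2j\le\lfloor\beta\rfloor}\frac{(-\sigma^2\nabla^2/2)^j}{j!}\,r_0 .
\]
The Taylor polynomial $P_x$ of $r_0$ at $x$, of degree $\lfloor\beta\rfloor$, satisfies
\begin{equation}\label{eq:taylor}
|D^k(r_0-P_x)(x+y)|\le CL(x)e^{\tau_0\|y\|^2}\|y\|^{\beta-|k|},\qquad|k|\le\lfloor\beta\rfloor.
\end{equation}
On polynomials, convolution with $\psi$ acts as $\exp(\sigma^2\nabla^2/2)$, so the linear map $r_0\mapsto\psi*g$ fixes $P_x$. Integrating \eqref{eq:taylor} against $\sigma^{|k|}\psi(y)$ thus gives $|\psi*g-r_0|\le C\sigma^\beta L$.

We next replace $g$ by a nonnegative function. On $\{r_0>0\}$, let $\Lambda$ be the maximum of $1$, $(L/r_0)^{1/\beta}$ and $(|D^kr_0|/r_0)^{1/|k|}$, $1\le|k|\le\lfloor\beta\rfloor$. Then $\int\Lambda^{2\beta}r_0<\infty$ and $|g-r_0|\le Cr_0\sum_{i=1}^{\lfloor\beta\rfloor}(\sigma\Lambda)^i$. For a small constant $c_0$, we therefore have $0\le g\le2r_0$ on $\Gamma=\{r_0>0,\ \sigma\Lambda\le c_0\}$, and $|g|\le C(\sigma\Lambda)^{2\beta}r_0$ on the rest of $\{r_0>0\}$. Also, $g=0$ almost everywhere on $\{r_0=0\}$, because derivatives vanish almost everywhere on a level set. Together with \eqref{eq:S}, this shows that $u=g1_{\Gamma\cap S}$ satisfies
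\[
0\le u\le2r_0,\qquad\|u-g\|_1\le C\sigma^{2\beta}.
\]
If $r_0(x)>0=r_0(x+y)$, then \eqref{eq:taylor} with $k=0$ forces $\Lambda(x)\|y\|\ge c$. Consequently,
\[
\int_{\{r_0=0\}}\psi*u\le C\iint(\Lambda(x)\|y\|)^{2\beta}r_0(x)\psi(y)\,\dd x\,\dd y\le C\sigma^{2\beta}.
\]
On $\{r_0>0\}$ we use $(\sqrt x-\sqrt y)^2\le2(x-z)^2/x+2|z-y|$, valid for $x>0$, $y\ge0$ and real $z$ (insert $\sqrt{z^+}$). We obtain
\[
h^2(r_0,\psi*u)\le2\int_{\{r_0>0\}}\frac{(r_0-\psi*g)^2}{r_0}+2\|g-u\|_1+\int_{\{r_0=0\}}\psi*u\le C\sigma^{2\beta}.
\]

Let $F_1$ be the probability measure with density proportional to $u+n^{-2}1_S$. The added term has mass at most $1/n$. Normalization at most doubles the distance to $r_0$, since $h(f,f/\|f\|_1)=|\,\|f\|_1^{1/2}-1|\le h(r_0,f)$. With $\omega=n^{-2}\delta^d/6$, it follows that
\begin{equation}\label{eq:F1}
h(r_0,\psi*F_1)\le C\sigma^\beta,\qquad F_1(U)\ge2\omega\quad\text{for each large cube $U$ meeting $S$.}
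\end{equation}

\medskip\noindent\emph{Step 3: a finite mixture.}
Let $\nu=\lceil\log n\rceil$. By Carath\'eodory's convex hull theorem, the restriction of $F_1$ to a large cube $U$ has the same moments of degrees $0,\ldots,\nu-1$ as some measure carried by at most $\nu^d$ points of $U\cap S$. The sum of these measures is a probability measure $F_2=\sum_{j\le N}w_j\delta_{z_j}$ with $w_j>0$ and $z_j\in S$. By \eqref{eq:balance},
\[
N\le C\sigma^{-d}(\log n)^{d/\tau+d}\le Cs_n/\log n.
\]
A $\nu$th derivative of $\psi$ in a unit direction has $L^1$ norm at most $\sigma^{-\nu}\sqrt{\nu!}$, because the $\nu$th Hermite polynomial has Gaussian second moment $\nu!$. On a large cube, the map $z\mapsto\psi(\cdot-z)$ is therefore within $d^{\nu/2}/\sqrt{\nu!}\le1/n$, in $L^1$, of a Taylor polynomial in $z$ of degree $\nu-1$. Hence $\|\psi*F_1-\psi*F_2\|_1\le2/n$, and \eqref{eq:F1} holds for $F_2$ as well.

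\medskip\noindent\emph{Step 4: a neighborhood of the finite mixture.}
Put $v_j=w_j/(w_j+\cdots+w_N)$, so that $w_j=v_j\prod_{i<j}(1-v_i)$. Consider the event that
\begin{itemize}
\item for each $j\le N$, the atom $\xi_j$ lies in the small cube containing $z_j$, and $|V_j-v_j|\le\omega/N^2$;
\item all eigenvalues of $\Sigma^{-1}$ lie between $\sigma^{-2}$ and $\sigma^{-2}(1+1/n)$.
\end{itemize}
Each of the $2N$ conditions on the $\xi_j$ and $V_j$ has probability at least $n^{-C}$. By independence, Assumption~\ref{ass:prior}(iii) and \eqref{eq:balance}, the event has prior probability at least $n^{-CN}e^{-C\sigma^{-\kappa}}\ge e^{-Cs_n}$. It remains to bound $\KL(r_0,r)$ on it.

On this event $\sum_{j\le N}|p_j-w_j|\le\omega$. So \eqref{eq:lip} gives $\|r-\psi*F_2\|_1\le C/n$, and hence $h(r_0,r)\le C\sigma^\beta$. Moreover, $F(U)\ge\omega$ for every large cube $U$ meeting $S$. Keeping only the cube nearest to $x$, we get
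\[
r(x)\ge n^{-C}\exp\big(-2\dist(x,S)^2/\sigma^2\big).
\]
Apply the elementary inequality $y\log y-y+1\le C(\sqrt y-1)^2(1+\log^+y)$ to $y=r_0/r$, and integrate against $r$. Since $r_0$ is bounded, and $(\sqrt{r_0}-\sqrt r)^2\le r_0$ wherever $r_0>r$,
\[
\KL(r_0,r)\le Ch^2(r_0,r)\log n+C\sigma^{-2}\int_{S^c}\dist(x,S)^2r_0(x)\,\dd x.
\]
Here $\dist(x,S)\le\|x\|+C(\log n)^{1/\tau}$. By \eqref{eq:S} and the Cauchy--Schwarz inequality, the last integral is at most $C\delta^2(\log n)^{2/\tau}$. Thus $\KL(r_0,r)\le C\sigma^{2\beta}\log n\le Cs_n/n$. \qed

\begin{remark}\label{rem:gauss}
If $\overline\alpha$ is Gaussian and $\tau<2$, then \eqref{eq:base} may fail, and we do not claim \eqref{eq:mass} with the stated $\ell_0$. In this case let $S$ consist of all the small cubes meeting the ball in Step 1. Each has $\overline\alpha$-mass at least $\exp(-C(\log n)^{2/\tau})$. The same proofs then give Lemma~\ref{lem:mass} and Theorem~\ref{thm:main} with the same $\gamma$, and with the last summand $1$ in the numerator of $\ell_0$ replaced by $2/\tau$.
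\end{remark}

\section*{Appendix: positivity of the base density is not enough}

This example is not used in the proofs. Take $d=1$, $\lambda_0=1$ and $r_0(x)=e^{-x}/(1+e^{-x})^2$. Since $|r_0'|\le r_0$, Assumption~\ref{ass:truth} holds with $\beta=\tau=\tau_0=1$ and $L=er_0$. Let $\lambda$ be uniform on $[1,2]$, let $1/\Sigma$ be standard exponential, and let $\rho(z)$ be proportional to $\exp(-\exp\exp z^2)$. Then Assumption~\ref{ass:prior} holds with $\kappa=2$, so $\gamma=1/4$. We show that $\Pi(A(\eps_n,M)\mid\Zn)\to1$ in probability for all $\ell$ and $M$.

Let $R=\frac14\log\log n$ and $B=\{F([-R,R]^c)>1/n\}$. As $\overline\alpha([-R,R]^c)\le e^{-n^3}$, Markov's inequality gives $\Pi(B)\le ne^{-n^3}$. Every normal mixture $r$ has $\KL(r_0,r)<\infty$, so \eqref{eq:mass} holds with $n$ in place of $s_n$. Section~\ref{sec:denom} then gives \eqref{eq:denom} with $t=n^2$, and
\[
\EE_0\,\Pi(B\mid\Zn)\le o(1)+e^{n^2}\Pi(B)\to0.
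\]

It now suffices to show that no $\theta\notin B$ has $h(q_0,q_\theta)\le M\eps_n$. For such a $\theta$, we would have $c\le\QQ_\theta((0,1])\le(2\pi\Sigma)^{-1/2}$, so $\Sigma\le C$. A jump from a normal component centered outside $[-R,R]$ occurs with probability at most $2/n$. Chernoff's bound for the sum of the other jumps gives, at $x=\frac14\log n$,
\[
\QQ_\theta((x,\infty))\le2/n+e^{-2x}\exp(2e^{2R+2\Sigma})=n^{-1/2+o(1)}.
\]
On the other hand, increments with exactly one jump give $\QQ_0((x,\infty))\ge cn^{-1/4}$. Hence
\[
h(q_0,q_\theta)\ge\QQ_0((x,\infty))^{1/2}-\QQ_\theta((x,\infty))^{1/2}\ge cn^{-1/8}>M\eps_n,
\]
a contradiction. By Theorem~\ref{thm:main}, the bound \eqref{eq:mass} also fails in this example.

\end{document}
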